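\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\K{\mathbb K}\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\F{\mathbb F}
\def\X{\mathcal X}\def\Y{\mathcal Y}\def\D{\mathcal D}
\def\A{\mathscr A}\def\B{\mathscr B}\def\Radon{\mathscr R}
\def\Px{\mathscr P_\X}\def\Py{\mathscr P_\Y}
\def\fg{\mathfrak g}\def\fc{\mathfrak c}
\def\diff{\,\mathrm d}\def\im{\mathrm i}\def\SE{\mathrm{SE}}

\title{Automatic Continuity for Equivariant Indirect Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetries of an inverse problem restrict both its forward operator and the linear layers of networks that process the measured data. Beckmann and Heilenk\"otter characterized the continuous equivariant operators on the test functions of a homogeneous space as generalized convolutions. We remove the continuity hypothesis from this representer theorem. If the circle subgroups of the symmetry group move the source domain in all directions, then every linear map that is equivariant with respect to a weakly continuous output representation is continuous and is a generalized convolution. This covers the Euclidean and affine groups acting on $\R^d$, $d\ge2$, and all homogeneous spaces of compact Lie groups and semisimple matrix groups. Finitely many group elements suffice to force continuity. For proper actions of connected matrix groups the condition is also necessary, and it holds exactly when the group has no continuous homomorphism onto $\R$. For maps into test functions carrying a proper generalized domain transform, continuity is automatic for every Lie group. As an application, two rotations and one dilation characterize the planar Radon transform, up to a constant, among all linear maps between test functions.
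\end{abstract}

\section{Introduction}

In a linear inverse problem, a signal $x$ is accessible only through data $y=\A x$. Often one knows how the data respond when the signal is moved. In computerized tomography, for instance, rotating the object shifts its sinogram in the angular variable. Such knowledge is expressed by an equivariance relation between $\A$ and two representations of a Lie group.

Beckmann and Heilenk\"otter~\cite{BH} used this relation to design neural networks that act on the measurements themselves. Their main result~\cite[Theorem~3.2]{BH} states that a \emph{continuous} linear operator on the test functions of a homogeneous space is equivariant if and only if it is a generalized convolution whose kernel obeys a stabilizer constraint. The representation on the output need not come from an action on the output domain. Continuity is the starting point of their proof, which rests on the Schwartz kernel theorem.

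In this work we ask when linearity and symmetry alone give the same conclusion. The answer depends on the group, as the following special case of our results shows. Let $\ell$ be a linear functional on $\D(\R^d)$ whose value on each test function changes continuously when that function is moved rigidly. For $d\ge2$ this forces $\ell$ to be a distribution, while for $d=1$ it does not.

The difficulty is that no single compact subgroup controls the operator on a non-compact domain. For example, many rotation-invariant functionals on $\D(\R^2)$ are discontinuous. We show that each circle subgroup nevertheless yields one differential equation that holds modulo continuous functionals. Circles in sufficiently many directions yield a system of finite type, and such a system has no discontinuous solutions.

\subsection{Literature Review}

The description of continuous intertwining operators by distributions goes back to Bruhat~\cite{Bruhat}. In deep learning, convolution theorems were given for compact groups in~\cite{KT} and for homogeneous vector bundles in~\cite{CGW,Aronsson}. Extensions that appeared after~\cite{BH} treat non-linear maps~\cite{NCWP}, non-transitive actions with non-compact stabilizers~\cite{Fluhr}, and groupoids~\cite{IJP}. On infinite-dimensional spaces, the linear theory in this line of work concerns operators that are bounded or are given by a kernel from the outset.

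Automatic continuity of intertwining operators has a separate history. The gliding hump method and the role of divisible subspaces as a source of discontinuous operators were developed by Johnson and Sinclair~\cite{Johnson67,JS} and by Albrecht and Neumann~\cite{AN}; see also~\cite{LN}. Results for group representations on Banach spaces can be found in~\cite{Johnson85,AEV06}, and it is shown in~\cite{AEV09} that finitely many rotations determine the norm topology of $L^p(\mathbb S^d)$ for $d\ge2$ and $p>1$.

The closest earlier work is that of Meisters. He used Diophantine approximation to prove that translation-invariant functionals on $\D(\R)$ are continuous~\cite{Meisters71}, and he deduced the continuity of linear maps $\D(\R)\to\D(\R)$ that commute with translations~\cite{Meisters89}. We borrow his small divisor argument and the gliding hump method. We also use the classical passage from an overdetermined system to a first-order system that can be integrated along curves, for which we refer to~\cite{IMOT}. To our knowledge, the resulting theorem for non-compact homogeneous spaces and arbitrary locally convex outputs is new, as is the determination of the matrix groups for which it holds.

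For the Radon transform, Hertle~\cite{Hertle} gave a characterization among continuous operators by means of all translations, rotations and dilations; see also Kurusa~\cite{Kurusa}.

\subsection{Overview of the Paper}

Section~\ref{sec:prelim} fixes the setting and lists the standard results that we use. Section~\ref{sec:math} contains the main results. Theorem~\ref{thm:cont} establishes continuity, Theorem~\ref{thm:main} is the improved representer theorem, and Theorem~\ref{thm:sharp} shows that its hypothesis is necessary for proper actions of matrix groups. The section ends with the Radon transform. In Section~\ref{sec:layers} we turn to the linear layers of equivariant networks, for which no condition on the group is needed.

\section{Mathematical Setting and Preliminaries}\label{sec:prelim}

\subsection{General Setting}

All manifolds and Lie groups are finite-dimensional, second countable and without boundary. We fix a smooth positive density on each manifold, and a left Haar measure on each group. Let $\K\in\{\R,\C\}$. We study linear maps
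\[
\A:\X\to\Y,\qquad \X=\D(\Omega_\X,\K^n),
\]
where $\Omega_\X$ is a manifold and $\Y$ is a Hausdorff locally convex space with continuous dual $\Y'$. The word \emph{linear} is always meant algebraically. In~\cite{BH}, $\Y$ is a space $\D(\Omega_\Y,\K^m)$ of test functions.

For compact $C\subseteq\Omega_\X$, let $\X_C$ be the Fr\'echet space of test functions supported in $C$, with increasing $\mathcal C^j$-norms $\|\cdot\|_j$. A linear map on $\X$ is continuous if and only if it is continuous on every $\X_C$. We use three standard facts~\cite{MV}.
\begin{enumerate}[label=(F\arabic*)]
\item If $\lambda\circ\A$ is continuous for all $\lambda\in\Y'$, then $\A$ is continuous. Indeed, weakly bounded sets are bounded and $\X_C$ is metrizable.
\item On a Fr\'echet space, the pointwise limit of a sequence of continuous linear functionals is continuous. A separately continuous bilinear form on two Fr\'echet spaces is continuous.
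\item If $\Y$ is a Fr\'echet space or a space of test functions, it suffices in (F1) to let $\lambda$ range over a subset of $\Y'$ that separates points. This is the closed graph theorem.
\end{enumerate}

\subsection{Symmetries and Group Representations}

Let $G$ be a Lie group with identity component $G^0$ and Lie algebra $\fg$. By the Cartan--Iwasawa--Malcev theorem~\cite[Chapter~14]{HN}, there are a compact connected subgroup $K$ and $\eta_1,\dots,\eta_l\in\fg$, $l\ge0$, such that
\begin{equation}\label{eq:CIM}
K\times\R^l\to G^0,\qquad (k,t)\mapsto k\exp(t_1\eta_1)\cdots\exp(t_l\eta_l),
\end{equation}
is a homeomorphism.

Throughout, $G$ acts smoothly and transitively on $\Omega_\X$. We fix an origin $u_0$ with stabilizer $N$ and write $g_u$ for an element with $g_uu_0=u$. The action is proper if and only if $N$ is compact, which we assume only where stated. The absolute Jacobian of $u\mapsto gu$ is denoted by $\omega[g](u)$. As in~\cite{BH}, the representation on $\X$ is a \emph{generalized domain transform}
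\[
(\Px[g]x)(u)=p[g](u)\,x(g^{-1}u),
\]
where $p:G\times\Omega_\X\to\mathrm{GL}(\K^n)$ is smooth and $p[gh](u)=p[g](u)\,p[h](g^{-1}u)$. For $\xi\in\fg$, let $V_\xi$ be the vector field that generates the flow $u\mapsto\exp(t\xi)u$. The operator
\[
L_\xi=\tfrac{\mathrm d}{\mathrm dt}\big|_{t=0}\Px[\exp t\xi]
\]
is the sum of $-V_\xi$, acting on each component, and a smooth matrix function. By transitivity, the $V_\xi$ span every tangent space.

A representation $\Py$ of $G$ by linear bijections of $\Y$ is \emph{weakly continuous} if $g\mapsto\lambda(\Py[g]y)$ is continuous for all $y\in\Y$ and $\lambda\in\Y'$. The map $\A$ is \emph{equivariant} if
\begin{equation}\label{eq:equi}
\Py[g]\,\A=\A\,\Px[g]
\end{equation}
for all $g\in G$.

To define kernels we need a space $\Phi$ of test functionals on $\Y$. For a functional $\varphi$ we write $\varphi^g=\varphi\circ\Py[g]$, so that $(\varphi^g)^h=\varphi^{gh}$. A weakly continuous representation is called \emph{regular} if
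\begin{itemize}
\item $\D(\Omega_\Y,\K^m)\subseteq\Y\subseteq\D'(\Omega_\Y,\K^m)$, and every test function $\varphi$ defines an element of $\Y'$;
\item each $\varphi^g$ is again a test function, $\varphi^g(v)$ is smooth in $(g,v)$, and the supports of the $\varphi^g$ stay in a compact set when $g$ does.
\end{itemize}
Generalized domain transforms on $\D$, $\mathcal C^\infty$ and $\D'$ are regular. In the regular case we put $\Phi=\D(\Omega_\Y,\K^m)$. Otherwise $\Phi$ is the span of the G\aa rding functionals
\[
\lambda_f(y)=\int_Gf(g)\,\lambda(\Py[g^{-1}]y)\diff g,\qquad \lambda\in\Y',\ f\in\D(G),
\]
which satisfy $(\lambda_f)^g=\lambda_{f(g\,\cdot)}$. In both cases $\Phi$ is $G$-invariant and separates the points of $\Y$.

A \emph{kernel} is a linear map $a:\Phi\to\K^{1\times n}$, and $(\Py[g]a)(\varphi)=a(\varphi^g)$. In the regular case a continuous kernel is an $m\times n$ matrix of distributions on $\Omega_\Y$, and we call it \emph{distributional}.

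\section{Mathematical Results}\label{sec:math}

Call $\xi\in\fg$ \emph{periodic} if $\exp(2\pi\xi)=e$, and let $\fc$ be the span of the periodic elements. It is invariant under conjugation and hence an ideal. It contains the Lie algebra of every torus, and therefore that of every compact subgroup. Our hypothesis is the \emph{rotation condition}
\begin{equation}\label{eq:R}
\{V_\xi(u)\mid\xi\in\fc\}=T_u\Omega_\X\qquad\text{for all }u\in\Omega_\X.\tag{R}
\end{equation}
It holds whenever $\fc=\fg$. This is the case for compact groups, for $\SE(d)$ with $d\ge2$, and for semisimple matrix groups (see the proof of Theorem~\ref{thm:sharp}). It also holds for every Lie group of affine maps of $\R^d$, $d\ge2$, that contains $\SE(d)$. In particular, it holds for the actions of $\SE(2)$ and $\mathrm{Aff}^+(2)$ on $\R^2$ studied in~\cite{BH}.

We fix the angle $\alpha=2\pi\sqrt2$. As $\sqrt2$ is a quadratic irrational, there is $c>0$ with
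\begin{equation}\label{eq:dio}
|e^{\im k\alpha}-1|\ge c/|k|\qquad\text{for all }k\in\Z\setminus\{0\}.
\end{equation}

\begin{theorem}[automatic continuity]\label{thm:cont}
Let $\xi_1,\dots,\xi_r\in\fg$ be periodic elements such that $V_{\xi_1},\dots,V_{\xi_r}$ span every tangent space of $\Omega_\X$, and let $\Py$ be weakly continuous. If a linear map $\A:\X\to\Y$ satisfies~\eqref{eq:equi} for the $r$ elements $g=\exp(\alpha\xi_j)$, then $\A$ is continuous.
\end{theorem}

Under~\eqref{eq:R}, any basis of $\fc$ consisting of periodic elements can be used here. The proof rests on two lemmas. The first extracts a differential equation from a single rotation.

\begin{lemma}\label{lem:circle}
Let $\xi$ be periodic, let $\Py$ be weakly continuous, and let the linear map $\A$ satisfy~\eqref{eq:equi} for $g=\exp(\alpha\xi)$. For every $\lambda\in\Y'$ and every compact $C\subseteq\Omega_\X$ there is a monic real polynomial $q$ such that $\lambda\circ\A\circ q(L_\xi)$ is continuous on $\X_C$.
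\end{lemma}

\begin{proof}
By complexifying we may assume $\K=\C$, and by enlarging $C$ we may assume that it is invariant under the compact group $\exp(\R\xi)$. On $\X_C$ define $U_t=\Px[\exp t\xi]$ and, for $k\in\Z$,
\[
E_kx=\frac1{2\pi}\int_0^{2\pi}e^{-\im kt}\,U_tx\diff t,\qquad
\ell_k(x)=\frac1{2\pi}\int_0^{2\pi}e^{-\im kt}\,\lambda(\Py[\exp t\xi]\A x)\diff t.
\]
The $E_k$ are continuous projections with $E_jE_k=0$ for $j\ne k$, $U_tE_k=e^{\im kt}E_k$ and $E_kL_\xi=\im kE_k$. Since $t\mapsto U_tx$ is smooth, $E_kx$ decays faster than any power of $|k|$ in each norm, and $x=\sum_kE_kx$. The numbers $\ell_k(x)$ are the Fourier coefficients of a continuous function, so
\begin{equation}\label{eq:bdd}
\sup_k|\ell_k(x)|<\infty\qquad\text{for each }x\in\X_C.
\end{equation}

The hypothesis on $\A$ gives $\ell_k\circ U_\alpha=e^{\im k\alpha}\ell_k$. By~\eqref{eq:dio}, the series
\[
w=\sum_{j\ne k}(e^{\im j\alpha}-e^{\im k\alpha})^{-1}E_jx
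\]
converges in $\X_C$, and $(U_\alpha-e^{\im k\alpha})w=x-E_kx$. Applying $\ell_k$ yields
\begin{equation}\label{eq:proj}
\ell_k=\ell_k\circ E_k.
\end{equation}

Suppose that $\ell_k$ is discontinuous for infinitely many distinct indices $k_1,k_2,\dots$. By~\eqref{eq:proj} we can choose $x_j\in E_{k_j}\X_C$ with $\|x_j\|_j\le2^{-j}$ and $|\ell_{k_j}(x_j)|\ge j$. Then $x=\sum_jx_j$ belongs to $\X_C$ and $E_{k_j}x=x_j$. Hence $|\ell_{k_j}(x)|\ge j$, contrary to~\eqref{eq:bdd}.

There is thus $k_0\ge0$ such that $\ell_k$ is continuous for $|k|>k_0$. The polynomial $q(s)=\prod_{|k|\le k_0}(s-\im k)$ is real and monic. By~\eqref{eq:proj}, $\ell_k\circ q(L_\xi)=q(\im k)\ell_k$, and this functional is continuous for every $k$. Fej\'er's theorem at $t=0$ gives
\[
\lambda(\A\,q(L_\xi)x)=\lim_{J\to\infty}\sum_{|k|<J}\Bigl(1-\frac{|k|}J\Bigr)q(\im k)\,\ell_k(x),
\]
and the claim follows from (F2).
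\end{proof}

The second lemma shows that one such equation in each direction implies continuity.

\begin{lemma}\label{lem:finite}
Let $Q=(-1,1)^d$ and $L_j=V_j+B_j$ for $j=1,\dots,d$, where $V_1,\dots,V_d$ is a smooth frame of vector fields on $Q$ and the $B_j$ are smooth $n\times n$ matrix functions. Let $\ell$ be a linear functional on $\D(Q,\K^n)$. If there are monic polynomials $q_j$ such that all $\ell\circ q_j(L_j)$ are continuous, then $\ell$ is continuous.
\end{lemma}

\begin{proof}
\emph{Step 1: first-order systems.} We show by induction on $d$, for all $n$, that $\ell$ is continuous whenever there are smooth matrix functions $M_j$ such that
\begin{equation}\label{eq:first}
\ell\circ(\partial_j-M_j)\ \text{ is continuous for }j=1,\dots,d.
\end{equation}
For $d=0$ the space is finite-dimensional. Let $d\ge1$ and write $u=(u_1,u')\in(-1,1)\times Q'$. The solution $\Psi$ of $\partial_1\Psi=M_1\Psi$ with $\Psi(0,u')=I$ is smooth and invertible on $Q$. As operators,
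\[
(\partial_j-M_j)\circ\Psi=\Psi\circ(\partial_j-M_j'),\qquad M_j'=\Psi^{-1}(M_j\Psi-\partial_j\Psi).
\]
Replacing $\ell$ by $\ell\circ\Psi$, we may therefore assume $M_1=0$.

Fix $\theta\in\D((-1,1))$ with integral one and put
\[
(Tx)(u')=\int_{-1}^1x(t,u')\diff t,\qquad (Sx)(u)=\int_{-1}^{u_1}(x-\theta\otimes Tx)(t,u')\diff t.
\]
These are continuous operators into $\D(Q',\K^n)$ and $\D(Q,\K^n)$, respectively, and $x=\theta\otimes Tx+\partial_1Sx$. With $\ell'(w)=\ell(\theta\otimes w)$, it follows that
\begin{equation}\label{eq:reduce}
\ell-\ell'\circ T=\ell\circ\partial_1\circ S\quad\text{is continuous.}
\end{equation}
For $j\ge2$ we have
\[
T(\partial_j-M_j)(\theta\otimes w)=(\partial_j-\widetilde M_j)w,\qquad \widetilde M_j(u')=\int_{-1}^1\theta(t)M_j(t,u')\diff t.
\]
By~\eqref{eq:first} and~\eqref{eq:reduce}, each $\ell'\circ(\partial_j-\widetilde M_j)$ is continuous. The induction hypothesis makes $\ell'$ continuous, and then $\ell$ is continuous by~\eqref{eq:reduce}.

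\emph{Step 2: reduction to first order.} Let $\mathcal I$ be the set of $n\times n$ matrix differential operators $P$ with smooth coefficients on $Q$ for which $\ell\circ P$ is continuous. It is a right ideal that contains every $q_j(L_j)$. Since the $V_j$ form a frame, each operator of order $k$ equals
\[
\sum_{|\beta|=k}L_1^{\beta_1}\cdots L_d^{\beta_d}M_\beta
\]
up to terms of lower order, with smooth matrix functions $M_\beta$. The $L_j$ have scalar principal symbols, so they may be reordered up to terms of lower order. If $k>s:=\sum_j\deg q_j$, then each $\beta$ in the sum has $\beta_j\ge\deg q_j$ for some $j$. Up to terms of lower order, the corresponding summand has the form $q_j(L_j)P\in\mathcal I$. Hence every operator is congruent modulo $\mathcal I$ to one of order at most $s$.

In particular, there are smooth matrix functions $M_{j,\gamma\beta}$ with
\[
\partial^\beta\partial_j-\sum_{|\gamma|\le s}\partial^\gamma\circ M_{j,\gamma\beta}\in\mathcal I\qquad(|\beta|\le s).
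\]
The functional $\tilde\ell\bigl((x_\beta)_{|\beta|\le s}\bigr)=\sum_\beta\ell(\partial^\beta x_\beta)$ thus satisfies~\eqref{eq:first} with the block matrices $M_j=(M_{j,\gamma\beta})_{\gamma,\beta}$. It is continuous by Step~1, and its restriction to the component $\beta=0$ is $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $\lambda\in\Y'$ and $d=\dim\Omega_\X$. Every point lies in a relatively compact coordinate cube $Q$ on which $d$ of the fields $V_{\xi_j}$ form a frame. Lemma~\ref{lem:circle} with $C=\overline Q$ and Lemma~\ref{lem:finite} show that $\lambda\circ\A$ is continuous on $\D(Q,\K^n)$. By a partition of unity it is continuous on $\X$. Now apply (F1).
\end{proof}

Weak continuity was used only for vectors in the range of $\A$. For an equivariant map this much is necessary, because continuity of $\A$ makes $g\mapsto\Py[g]\A x=\A\Px[g]x$ continuous. For functionals we obtain the criterion mentioned in the introduction.

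\begin{corollary}\label{cor:functional}
Assume~\eqref{eq:R}. A linear functional $\ell$ on $\X$ is a distribution if and only if $g\mapsto\ell(\Px[g]x)$ is continuous for every $x\in\X$.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, apply Theorem~\ref{thm:cont} to $(\A x)(g)=\ell(\Px[g^{-1}]x)$, with $\Y=\mathcal C(G)$ and left translations, and evaluate at $g=e$.
\end{proof}

We now come to the representer theorem.

\begin{theorem}[Every equivariant linear map is a convolution]\label{thm:main}
Assume~\eqref{eq:R}, let $\Py$ be weakly continuous, and let $\A:\X\to\Y$ be any linear map. Then $\A$ is equivariant if and only if it is a generalized convolution
\begin{equation}\label{eq:conv}
\A x=\int_{\Omega_\X}(\Py[g_u]a)\ p[g_u^{-1}](u_0)\,x(u)\ \omega[g_u](u_0)^{-1}\diff u
\end{equation}
with a kernel $a$ that satisfies
\begin{equation}\label{eq:constraint}
\Py[h]a=a\ p[h](u_0)\,\omega[h](u_0)\qquad\text{for all }h\in N.
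\end{equation}
In this case $\A$ is continuous and $a$ is unique. If $\Py$ is regular, then $a$ is distributional.

If $G$ is connected and $\xi_1,\dots,\xi_{\dim G}$ is a basis of $\fg$ consisting of periodic elements, then it suffices that~\eqref{eq:equi} holds for the $\dim G$ elements $\exp(\alpha\xi_j)$.
\end{theorem}

Some comments are in order before the proof. Formula~\eqref{eq:conv} means that, for every $\varphi\in\Phi$, the row-valued function
\begin{equation}\label{eq:density}
k_\varphi(u)=a(\varphi^{g_u})\ p[g_u^{-1}](u_0)\ \omega[g_u](u_0)^{-1}
\end{equation}
is smooth and $\varphi(\A x)=\int k_\varphi(u)\,x(u)\diff u$. The formula and the constraint are those of~\cite[Theorem~3.2]{BH}. The improvement is that continuity has become a conclusion and that finitely many instances of~\eqref{eq:equi} can suffice. Condition~\eqref{eq:R} enters the proof only through the continuity of $\A$. We give the remaining argument in full, since $\Y$ is more general here and the nature of the kernel needs some care.

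\begin{remark}
An assumption such as regularity is needed for $a$ to be a distribution, even when $\A$ is continuous, so we read it as implicit in~\cite{BH}. Let $G=\Omega_\X=\Omega_\Y=\R/2\pi\Z$, let $\Px$ act by translations, and put $e_k(v)=e^{\im kv}$. Define
\[
\Py[t]e_k=e^{-\im2^{|k|}t}e_k,\qquad \A x=\sum_{k\in\Z}2^{|k|}\,\hat x(2^{|k|})\,e_k,
\]
where $\hat x(j)$ are the Fourier coefficients of $x$. Then $\A$ is a continuous equivariant map between test functions. The Fourier coefficients of its kernel grow like $2^{|k|}$, so the kernel is not a distribution.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa[g](u)=p[g](gu)\,\omega[g](u)$. Then
\[
\kappa[gh](u)=\kappa[g](hu)\,\kappa[h](u),\qquad \kappa[g](u_0)^{-1}=p[g^{-1}](u_0)\,\omega[g](u_0)^{-1}.
\]
Suppose that $\varphi\circ\A$ has a smooth density $k_\varphi$ for every $\varphi\in\Phi$. Since $\Phi$ separates points, a change of variables shows that equivariance is then equivalent to
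\begin{equation}\label{eq:k}
k_{\varphi^g}(u)=k_\varphi(gu)\,\kappa[g](u)\qquad\text{for all }\varphi,\ g,\ u.
\end{equation}

\emph{The `if' direction.} The constraint reads $a(\varphi^h)=a(\varphi)\kappa[h](u_0)$. It implies that $a(\varphi^g)\kappa[g](u_0)^{-1}$ depends only on $gN$, so~\eqref{eq:density} does not depend on the choice of $g_u$. Choosing $g_{gu}=gg_u$, we obtain
\[
k_\varphi(gu)\,\kappa[g](u)=a(\varphi^{gg_u})\,\kappa[gg_u](u_0)^{-1}\kappa[g](u)=a(\varphi^{gg_u})\,\kappa[g_u](u_0)^{-1}=k_{\varphi^g}(u).
\]

\emph{The `only if' direction.} By Theorem~\ref{thm:cont}, $\A$ is continuous. We claim that each $\varphi\circ\A$ has a smooth density. In the regular case let $b(x,\psi)=\psi(\A x)$ for $\psi\in\D(\Omega_\Y,\K^m)$. Otherwise fix $\lambda\in\Y'$ and, for $\psi\in\D(G)$, let $\psi^g=\psi(g\,\cdot)$ and
\[
b(x,\psi)=\lambda_\psi(\A x)=\int_G\psi(g)\,\lambda(\A\Px[g^{-1}]x)\diff g.
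\]
In both cases $b$ is separately continuous and $b(\Px[g]x,\psi)=b(x,\psi^g)$.

Fix $\psi$, a compact set $C\subseteq\Omega_\X$, and a compact set $C'$ containing the support of $\psi^g$ for all $g$ near $e$. By (F2) there are $c$ and $r$ with $|b(x,\psi')|\le c\|x\|_r\|\psi'\|_r$ for all $x\in\X_C$ and all $\psi'$ supported in $C'$. For $\zeta_1,\dots,\zeta_k\in\fg$, insert $g=\exp(t_1\zeta_1)\cdots\exp(t_k\zeta_k)$ into $b(\Px[g]x,\psi)=b(x,\psi^g)$ and differentiate at $t=0$. This gives
\[
|b(L_{\zeta_1}\cdots L_{\zeta_k}x,\psi)|\le c_{\psi,\zeta_1,\dots,\zeta_k}\|x\|_r\qquad(x\in\X_C),
\]
where $r$ does not depend on $k$. By transitivity, each $\partial^\beta$ is locally a finite sum of operators $L_{\zeta_1}\cdots L_{\zeta_k}M$ with smooth matrix functions $M$. All derivatives of the distribution $b(\cdot,\psi)$ therefore have order at most $r$ in the interior of $C$. After multiplication by a cutoff supported in a chart there, its Fourier transform decays rapidly. This proves the claim.

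Now~\eqref{eq:k} holds. Set $a(\varphi)=k_\varphi(u_0)$, which by~\eqref{eq:density} is the only possible choice. Evaluating~\eqref{eq:k} at $u_0$ gives~\eqref{eq:density} for $g=g_u$ and~\eqref{eq:constraint} for $g\in N$. In the regular case, each column of $a$ is the limit of the distributions $\A x_j$, where $(x_j)$ is a Dirac sequence at $u_0$ in the corresponding component. Hence $a$ is distributional by (F2).

\emph{Finitely many elements.} Under the last hypothesis of the theorem, $\A$ is continuous by Theorem~\ref{thm:cont}. The elements satisfying~\eqref{eq:equi} form a subgroup. It is closed, since both sides of~\eqref{eq:equi} are weakly continuous in $g$. It contains $\exp(\Z\alpha\xi_j)$, which is dense in $\exp(\R\xi_j)$. Its Lie algebra is therefore $\fg$, and it equals $G$.
\end{proof}

The next result shows that~\eqref{eq:R} is the exact condition for proper actions of matrix groups.

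\begin{theorem}[necessity of the rotation condition]\label{thm:sharp}
Suppose that $N$ is compact and that $G^0$ has a faithful continuous finite-dimensional representation. For any generalized domain transform $\Px$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every linear map on $\X$ that is equivariant for some weakly continuous $\Py$ is continuous.
\item There is no non-zero continuous homomorphism $G^0\to\R$.
\item We have $\fc=\fg$.
\item The rotation condition~\eqref{eq:R} holds.
\end{enumerate}
If they fail, there is a discontinuous equivariant linear map into $\mathcal C^\infty(G)$ with left translations. For connected $G$ there is also one into a space $\D(\R,\K^m)$ with a generalized domain transform. Neither map is a generalized convolution.
\end{theorem}

\begin{proof}
(ii)$\implies$(iii): Let $\mu$ be a linear form on $\fg$ that vanishes on $\fc+[\fg,\fg]$. It integrates to a homomorphism from the universal cover of $G^0$ to $\R$. By~\eqref{eq:CIM}, each loop at $e$ is homotopic to a smooth loop in $K$. The homomorphism is constant along the lift of such a loop, because $\mu$ vanishes on the Lie algebra of $K$. It therefore descends to $G^0$, and (ii) gives $\mu=0$. Thus $\fg/\fc$ equals its own derived algebra.

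Let $\mathfrak s$ be a simple ideal of a Levi subalgebra of $\fg$. It contains a copy of $\mathfrak{su}(2)$ or $\mathfrak{sl}_2(\R)$. In every finite-dimensional representation of either algebra, the element $\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$ is diagonalizable over $\C$ with eigenvalues in $\im\Z$. Since $G^0$ has a faithful representation, this element is periodic. So $\fc\cap\mathfrak s$ is a non-zero ideal of $\mathfrak s$, that is, $\mathfrak s\subseteq\fc$. It follows that $\fg/\fc$ is solvable, and hence zero.

(iii)$\implies$(iv) holds by transitivity, and (iv)$\implies$(i) follows from Theorem~\ref{thm:cont}.

(i)$\implies$(ii): Let $\chi:G^0\to\R$ be a non-zero continuous homomorphism. We construct the two maps, assuming at first that $G$ is connected.

\emph{Step 1: a Laplace transform.} Since $N$ is compact, $\chi(h)=0$ and $\omega[h](u_0)=1$ for $h\in N$. Consider the representation $\sigma(h)=p[h](u_0)$ of $N$. By the Stone--Weierstrass theorem, the polynomials in the entries of a faithful real representation of $G$ are dense in $\mathcal C(N)$. Hence some tensor power $\rho:G\to\mathrm{GL}(\R^m)$ of that representation has an entry with non-zero integral against $h\mapsto(\sigma(h)^{-1})_{11}$. For a suitable matrix unit $M_0$ we obtain
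\[
M=\int_N\rho(h)M_0\,\sigma(h)^{-1}\diff h\ne0,\qquad \rho(h)M=M\sigma(h)\quad(h\in N).
\]
For $z\in\R$, the matrix $M$ therefore satisfies~\eqref{eq:constraint} for the representation $e^{-z\chi}\rho$ on $\K^m$. Put
\[
\hat x(z)=\int_{\Omega_\X}e^{-z\chi(g_u)}\rho(g_u)M\ p[g_u^{-1}](u_0)\,x(u)\ \omega[g_u](u_0)^{-1}\diff u.
\]
The `if' direction of Theorem~\ref{thm:main}, which did not use~\eqref{eq:R}, gives
\begin{equation}\label{eq:laplace}
\widehat{\Px[g]x}=e^{-z\chi(g)}\rho(g)\,\hat x.
\end{equation}
The function $\hat x$ is entire. We identify it with its Taylor series at $0$, so that its components lie in the field $\K((z))$ of formal Laurent series.

\emph{Step 2: a discontinuous functional.} Let $\F\subset\K((z))$ be the subfield generated by $\K$ and the series $e^{sz}$, $s\in\R$. The functions $z^ke^{sz}$ are linearly independent over $\K$, so $z$ is transcendental over $\F$. Fix a compact neighbourhood $C$ of $u_0$, and let $W$ be the $\F$-span of the components of all $\hat x$ with $x\in\X_C$. Since $M\ne0$, we have $W\ne0$.

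Choose $\xi\in\fg$ with $\mathrm d\chi(\xi)=-1$. Differentiating~\eqref{eq:laplace} gives $z\hat x=\widehat{L_\xi x}-\mathrm d\rho(\xi)\hat x$. Hence $zW\subseteq W$, and $W$ has infinite dimension over $\F$. There are thus an index $\nu$ and functions $x_1,x_2,\ldots\in\X_C$ such that the components $(\hat x_k)_\nu$ are linearly independent over $\F$. After rescaling, $x_k\to0$ in $\X_C$.

By extending these components to a basis, we find an $\F$-linear map $\Theta:\K((z))\to\K((z))$ with $\Theta((\hat x_k)_\nu)=1/z$ for all $k$. We apply $\Theta$ componentwise and define
\[
(\B x)(t)=\operatorname{Res}_{z=0}\bigl(e^{tz}\,\Theta\hat x\bigr).
\]
This is a polynomial in $t$ with values in $\K^m$. By~\eqref{eq:laplace} and $\F$-linearity,
\begin{equation}\label{eq:B}
(\B\Px[g]x)(t)=\rho(g)\,(\B x)(t-\chi(g)).
\end{equation}
The functional $\ell(x)=(\B x)_\nu(0)$ is discontinuous because $\ell(x_k)=1$. By~\eqref{eq:B}, all functions $g\mapsto\ell(\Px[g]x)$ are smooth.

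\emph{Step 3: the two maps.} The first map is $(\A x)(g)=\ell(\Px[g^{-1}]x)$. If $G$ is not connected, we carry out Steps 1 and 2 for $G^0$ on the open and closed orbit $G^0u_0$, and compose $\ell$ with the restriction to this orbit. Then $g\mapsto\ell(\Px[g]x)$ is smooth on each coset $G^0g_1$, and the same formula applies.

For the second map, let $F_s$ be the flow of $\cos^2(v)\,\partial_v$ on $\R$. It preserves $(-\frac\pi2,\frac\pi2)$, where it is translation by $s$ in the coordinate $t=\tan v$. The formula
\[
(\Py[g]y)(v)=\exp\Bigl(-\int_0^{\chi(g)}\sin(F_{-\tau}v)\diff\tau\Bigr)\,\rho(g)\,y(F_{-\chi(g)}v)
\]
defines a generalized domain transform on $\D(\R,\K^m)$. For $|v|<\frac\pi2$ the exponential factor equals $w(t)/w(t-\chi(g))$, where $w(t)=\exp(-\sqrt{1+t^2})$. Set
\[
(\A x)(v)=w(\tan v)\,(\B x)(\tan v)\quad\text{for }|v|<\tfrac\pi2,\qquad (\A x)(v)=0\quad\text{otherwise}.
\]
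This is a test function, since $\B x$ is a polynomial and $w(\tan v)=e^{-1/\cos v}$. The map $\A$ is equivariant by~\eqref{eq:B}, and it is discontinuous because $(\A x)_\nu(0)=w(0)\,\ell(x)$.

Finally, a generalized convolution into either of the two spaces is continuous by (F3).
\end{proof}

Step 2 adapts the classical use of divisible subspaces~\cite{AN,LN}, and we claim no novelty for the case $G=\R$, $\Y=\mathcal C^\infty(\R)$. It shows in particular that Corollary~\ref{cor:functional} fails for the rigid motions of the line. We finish the section with the operator of computerized tomography.

\begin{example}\label{ex:radon}
Let $\Omega_\X=\R^2$, $\Omega_\Y=\R\times(\R/2\pi\Z)$ and $\vec\vartheta=(\cos\vartheta,\sin\vartheta)^T$. The Radon transform $(\Radon x)(r,\vartheta)$ is the integral of $x$ over the line $u^T\vec\vartheta=r$. Write $(s,\gamma)\in\SE(2)$ for the rotation by $\gamma$ followed by the translation by $s$. Then $\Radon$ is equivariant for $p=1$ and
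\[
(\Py[(s,\gamma)]y)(r,\vartheta)=y(r-s^T\vec\vartheta,\vartheta-\gamma).
\]

Let $g_0,g_1$ be the rotations by $\alpha$ about two distinct points $c_0,c_1$. Let $\A:\D(\R^2)\to\D'(\Omega_\Y)$ be any linear map that satisfies~\eqref{eq:equi} for these two elements. It then satisfies~\eqref{eq:equi} for $g_0g_1g_0^{-1}$, the rotation by $\alpha$ about $g_0c_1$. The three centres are not collinear, so the generators of the rotations about them form a basis of periodic elements, and Theorem~\ref{thm:main} applies. With $u_0=0$ and $g_u=(u,0)$, the constraint says that $a$ does not depend on $\vartheta$. Thus
\[
(\A x)(\cdot,\vartheta)=a*(\Radon x)(\cdot,\vartheta)\qquad\text{for some }a\in\D'(\R).
\]
In~\cite{BH} this form is derived from continuity and equivariance under all of $\SE(2)$.

Suppose in addition that $\A$ takes values in $\D(\Omega_\Y)$ and responds to one dilation as $\Radon$ does, namely
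\[
\bigl(\A(x(\cdot/2))\bigr)(r,\vartheta)=2\,(\A x)(r/2,\vartheta).
\]
Let $C$ be the closed unit disc. By continuity and Baire's theorem, all $\A x$ with $x\in\X_C$ are supported in one compact set. Inserting a Dirac sequence shows that $a$ has compact support and that $a(\cdot/2)=2a$. Hence $a$ is supported at $0$. Since $\delta^{(k)}(\cdot/2)=2^{k+1}\delta^{(k)}$, it is a multiple of $\delta$, and $\A$ is a multiple of $\Radon$. In the plane, three identities therefore replace both the continuity and the full similarity group used in characterizations such as~\cite{Hertle}.
\end{example}

\section{Equivariant Layers}\label{sec:layers}

The hidden linear layers in~\cite{BH} take values in $\D(G,\R^m)$, on which $G$ acts by left translations. This action is proper and the outputs have compact support. Each of the two maps in Theorem~\ref{thm:sharp} lacks one of these properties. When both are present, the rotation condition is not needed. For $G=\Omega_\X=\Omega_\Y=\R$ with translations, the following result is Meisters' theorem~\cite{Meisters89}. The non-compact case of its proof follows the method of~\cite{Johnson67,JS}.

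\begin{theorem}[layers for arbitrary Lie groups]\label{thm:layers}
Let $G$ be any Lie group, and let $\Py$ be a generalized domain transform on $\Y=\D(\Omega_\Y,\K^m)$ whose action on $\Omega_\Y$ is proper, but not necessarily transitive. A linear map $\A:\X\to\Y$ is equivariant if and only if it has the form~\eqref{eq:conv} with a distributional kernel satisfying~\eqref{eq:constraint}. Every such map is continuous.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, it suffices to show that an equivariant $\A$ is continuous. If $G^0$ is compact, this follows from Theorem~\ref{thm:cont}. Otherwise~\eqref{eq:CIM} provides $\eta\in\fg$ such that $t\mapsto\exp t\eta$ is proper. We may assume $\K=\C$. Fix $v\in\Omega_\Y$ and a component $\nu$, and put
\[
\lambda_\tau(y)=\int_\R e^{-\im\tau t}\,(\Py[\exp t\eta]y)_\nu(v)\diff t\qquad(\tau\in\R).
\]
By properness, the integrand vanishes outside a compact interval that depends only on $v$ and the support of $y$. Hence $\lambda_\tau\in\Y'$, and $\tau\mapsto\lambda_\tau(y)$ is bounded and continuous. The functional $\ell_\tau=\lambda_\tau\circ\A$ satisfies $\ell_\tau\circ\Px[\exp s\eta]=e^{\im\tau s}\ell_\tau$.

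Let $C\subseteq\Omega_\X$ be compact, and suppose that $\ell_\tau$ is discontinuous on $\X_C$ for infinitely many distinct values $\tau_1,\tau_2,\dots$. Avoiding a countable set, choose $s_j\in(0,2^{-j})$ with $e^{\im\tau_ks_j}\ne e^{\im\tau_js_j}$ for all $k\ne j$. The operators
\[
T_j=\Px[\exp s_j\eta]-e^{\im\tau_js_j}
\]
commute, and every product of distinct ones maps $\X_C$ continuously into $\X_{C'}$, where $C'=\exp([0,1]\eta)C$. Let $R_k=T_1\cdots T_{k-1}$ and, for $j<k$, let $R_{k,j}$ be this product with $T_j$ omitted. Then $\ell_{\tau_k}\circ T_k=0$, while $\ell_{\tau_k}\circ R_k$ is a non-zero multiple of $\ell_{\tau_k}$. We can therefore choose $x_k\in\X_C$ successively such that
\[
\|R_kx_k\|_k\le2^{-k},\qquad \|R_{k,j}x_k\|_k\le2^{-k}\ \ (j<k),\qquad \Bigl|\ell_{\tau_k}\Bigl(\sum_{l\le k}R_lx_l\Bigr)\Bigr|\ge k.
\]
The series $x=\sum_lR_lx_l$ converges in $\X_{C'}$, and for every $k$ we have
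\[
x=\sum_{l\le k}R_lx_l+T_k\sum_{l>k}R_{l,k}x_l.
\]
Thus $|\lambda_{\tau_k}(\A x)|\ge k$ for all $k$, which contradicts boundedness.

So $\ell_\tau$ is continuous on $\X_C$ for all but finitely many $\tau$. By (F2) and continuity in $\tau$, it is continuous for all $\tau$. As $\tau$, $v$ and $\nu$ vary, the $\lambda_\tau$ separate the points of $\Y$, because the Fourier transform is injective. Hence $\A$ is continuous by (F3).
\end{proof}

\section{Conclusion}

Under the rotation condition, the representer theorem of~\cite{BH} holds for all linear maps and all weakly continuous output representations. For proper actions of matrix groups this condition is exact, and the only obstruction is a continuous homomorphism from the identity component onto $\R$. For layers with compactly supported outputs and a proper output action there is no obstruction for any Lie group.

The necessity statement in Theorem~\ref{thm:sharp} is less general than the sufficiency statements. We have not determined the exact criterion for non-compact stabilizers, or for groups without a faithful matrix representation. A first case to decide is the universal cover of $\mathrm{SL}_2(\R)$ acting on itself, which has neither a circle subgroup nor a homomorphism onto $\R$.

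\end{document}
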